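# A fixed point proof of Gowda's theorem on weighted LCPs for copositive transformations on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a linear transformation on a Euclidean Jordan algebra that is copositive on the symmetric cone, and let $q$ have positive inner product with every nonzero solution of LCP$(M,0)$. Gowda proved by degree theory that the weighted linear complementarity problem wLCP$(M,w,q)$ then has a nonempty compact solution set for every weight $w$ in the cone, and that the same holds for the interior point system when $w$ is an interior point. We give a short proof of this theorem. It applies Brouwer's fixed point theorem once, to an explicit self-map of the nonnegative part of the unit ball. It needs no degree, homotopy, a priori bound, or normalization argument.

**Keywords** Weighted LCP · Interior point system · Euclidean Jordan algebra · Copositive linear transformation · Brouwer's fixed point theorem

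**Mathematics Subject Classification** 90C33 · 17C20 · 47H10

## 1 Introduction

Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with unit $e$ and symmetric cone $V_+$. We write $x\ge 0$ for $x\in V_+$ and $x>0$ for $x\in\operatorname{int}(V_+)$. The data of a *weighted linear complementarity problem* wLCP$(M,w,q)$ are a linear transformation $M$ on $V$, a weight $w\ge0$, and a vector $q\in V$. Its solutions are the pairs $(x,y)\in V\times V$ with

$$x\ge 0,\quad y\ge 0,\quad x\circ y=w,\quad y=Mx+q. \tag{1}$$

For $w>0$, the *interior point system* IPS$(M,w,q)$ is

$$x>0,\quad y>0,\quad x\circ y=w,\quad y=Mx+q. \tag{2}$$

Weighted problems were introduced by Potra [10], and Chi, Gowda, and Tao [3] studied their solvability on Euclidean Jordan algebras. We call $M$ *copositive* on $V_+$ if $\langle x,Mx\rangle\ge0$ whenever $x\ge0$. The solution set of the homogeneous problem LCP$(M,0)$ is

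$$S:=\{x\in V: x\ge0,\ Mx\ge0,\ \langle x,Mx\rangle=0\}.$$

The main result of Gowda ([6], Theorem 2) is the following. *If $M$ is copositive on $V_+$ and $\langle q,x\rangle>0$ for all nonzero $x\in S$, then (1) has a nonempty compact solution set for each $w\ge0$, and so does (2) for each $w>0$.*

The proof in [6], the only earlier one we know, works in $V\times V$ and has four parts:

- (a) Problem (1) is rewritten with a weighted Fischer–Burmeister map, and a homotopy deforms $w$ and $q$.
- (b) The zeros of this homotopy are bounded by normalizing a sequence that tends to infinity.
- (c) A second homotopy leads to the min map. Its zeros are controlled by Proposition 2 of [3], whose proof uses the Löwner–Heinz inequality.
- (d) A local index is computed, and the homotopy invariance of degree is applied.

We prove the same theorem without these steps. Substituting $x=u/\tau$ turns (1) into

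$$u\ge0,\quad Mu+\tau q\ge0,\quad u\circ(Mu+\tau q)=\tau^2w.$$

We confine $u$ to the unit ball and prescribe $\tau$ as a function of $u$:

$$\tau=\max\{1-\|u\|,\ \langle q,u\rangle/\gamma\},$$

where $\gamma$ is a suitable positive constant. With this choice, Brouwer's theorem and copositivity give a solution $u$ of the homogenized system, and the hypothesis on $q$ says precisely that $\tau\ne0$ at every solution. Compactness is inherited from the ball.

Several ingredients come from earlier work. Homogenization with $\tau$ as an extra unknown was used for monotone complementarity problems by Andersen and Ye [1] and, over symmetric cones, by Yoshise [14]. Our square root formula is a weighted form of the Chen–Harker–Kanzow–Smale function [2,8,12]; for weighted smoothing functions, see Tang and Zhang [13]. Composing a map with the radial retraction onto a ball is the classical device behind Schaefer's theorem [11]. Related alternative theorems underlie the exceptional family method of Isac, Bulavski, and Kalashnikov [7], which Zhao and Isac [15] applied to interior point systems on $\mathbb{R}^n$. That method leaves an unbounded family of points to be ruled out by a separate argument. Our contribution is the choice of $\tau$ above, which lets one work on a single ball and makes such an argument unnecessary.

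Section 2 lists the standard facts we need and proves one elementary proposition. Section 3 contains the theorem and its proof, followed by remarks, a corollary, and an example.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We use the following basic facts; see [5], Chapter III.

The Jordan product is commutative and bilinear, and $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. In particular,

$$\langle x,y\rangle=\langle x\circ y,e\rangle. \tag{3}$$

The set $V_+$ of squares is a closed convex self-dual cone. Hence $\langle x,y\rangle\ge0$ for $x,y\ge0$, with strict inequality if $x>0$ and $y\neq0$.

Each $x\in V$ has a spectral decomposition $x=\sum_i\lambda_ie_i$, where the $e_i$ are nonzero idempotents with $e_i\circ e_j=0$ for $i\ne j$ and $\sum_ie_i=e$. We have $x\ge0$ if and only if all $\lambda_i\ge0$, and $x>0$ if and only if all $\lambda_i>0$.

Each $z\ge0$ has a unique square root $\sqrt z$ in $V_+$, and it depends continuously on $z$. (If $z_k\to z$ in $V_+$, then $\|\sqrt{z_k}\|^2=\langle z_k,e\rangle$ is bounded, and uniqueness forces every accumulation point of $\sqrt{z_k}$ to be $\sqrt z$.)

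The next proposition and its argument are essentially in [3]; see the proof of Proposition 1(iv) and the observation before Corollary 1 there. We include the full proof.

**Proposition 1** *Suppose $x+y\ge0$ and $x\circ y\ge0$. Then $x\ge0$ and $y\ge0$. If moreover $x\circ y>0$, then $x>0$ and $y>0$.*

*Proof* Let $x=\sum_i\lambda_ie_i$ be a spectral decomposition. Since $x\circ e_i=\lambda_ie_i$ and $e_i\ge0$,

$$\lambda_i\|e_i\|^2+\langle y,e_i\rangle=\langle x+y,e_i\rangle\ge0,\qquad \lambda_i\langle y,e_i\rangle=\langle x\circ y,e_i\rangle\ge0 .$$

If $\lambda_i<0$, the first inequality gives $\langle y,e_i\rangle>0$, which contradicts the second. So every $\lambda_i\ge0$. When $x\circ y>0$, the second inequality is strict, so every $\lambda_i>0$. The claims for $y$ follow by symmetry. □

### 2.2 Brouwer's theorem

Our only topological tool is Brouwer's theorem (see, e.g., [4], Chapter 2): *a continuous map from a nonempty compact convex subset of a finite dimensional real normed space into itself has a fixed point.*

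## 3 The main existence result

**Theorem 1** ([6], Theorem 2) *Let $M$ be a linear transformation on $V$ that is copositive on $V_+$, and let $q\in V$ satisfy*

$$\langle q,x\rangle>0\quad\text{for all nonzero } x\in S. \tag{4}$$

*Then the solution set of* wLCP$(M,w,q)$ *is nonempty and compact for every $w\ge0$. The solution set of* IPS$(M,w,q)$ *is nonempty and compact for every $w>0$.*

*Proof* Fix $w\ge0$ and a number $\gamma>0$ with $\gamma\ge\langle w,e\rangle$. On the compact convex set $B:=\{u\in V_+:\|u\|\le1\}$, define the continuous nonnegative function

$$\tau(u):=\max\{1-\|u\|,\ \langle q,u\rangle/\gamma\}.$$

Let $Z$ be the set of all $u\in B$ such that

$$Mu+\tau(u)q\ge0\quad\text{and}\quad u\circ\big(Mu+\tau(u)q\big)=\tau(u)^2w. \tag{5}$$

The set $Z$ is closed in $B$, hence compact.

*Step 1: $Z$ is nonempty.* For $u\in B$, put $a(u):=\tfrac12\big(u-Mu-\tau(u)q\big)$ and

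$$f(u):=\sqrt{a(u)^2+\tau(u)^2w}+a(u),\qquad g(u):=\sqrt{a(u)^2+\tau(u)^2w}-a(u).$$

Then $f(u)+g(u)\ge0$ and $f(u)\circ g(u)=\tau(u)^2w\ge0$, so $f(u)\ge0$ and $g(u)\ge0$ by Proposition 1. Thus

$$u\mapsto \frac{f(u)}{\max\{1,\|f(u)\|\}}$$

maps $B$ continuously into itself. By Brouwer's theorem, it has a fixed point $u$. Write $\tau,a,f,g$ for the values at this point, and let $\lambda:=\max\{1,\|f\|\}$. Then

$$f=\lambda u,\qquad g=f-2a=Mu+\tau q+(\lambda-1)u. \tag{6}$$

Suppose $\lambda>1$. Then $\|u\|=1$, so $\tau=\max\{0,\langle q,u\rangle/\gamma\}$, and therefore $\tau\langle q,u\rangle=\gamma\tau^2$. Using (3), (6), the inequality $\langle u,g\rangle\ge0$, and copositivity, we get

$$\gamma\tau^2\ \ge\ \tau^2\langle w,e\rangle=\langle f,g\rangle\ \ge\ \langle u,g\rangle=\langle u,Mu\rangle+\gamma\tau^2+(\lambda-1)\ >\ \gamma\tau^2,$$

a contradiction. Hence $\lambda=1$. Now (6) reads $f=u$ and $g=Mu+\tau q$, so $u\in Z$.

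*Step 2: each point of $Z$ gives a solution.* Suppose $u\in Z$ and $\tau(u)=0$. The definition of $\tau$ gives $\|u\|=1$ and $\langle q,u\rangle\le0$, while (5) and (3) give $u\in S$. This contradicts (4). So $\tau>0$ on $Z$, and

$$\Phi(u):=\Big(\frac{u}{\tau(u)},\ \frac{Mu}{\tau(u)}+q\Big)$$

is continuous on $Z$. By (5), $\Phi(u)$ solves (1).

*Step 3: each solution arises in this way.* Let $(x,y)$ solve (1). By copositivity and (3),

$$\langle q,x\rangle\le\langle x,y\rangle=\langle w,e\rangle\le\gamma.$$

Put $\sigma:=1/(1+\|x\|)$ and $u:=\sigma x\in B$. Then $1-\|u\|=\sigma$ and $\langle q,u\rangle/\gamma\le\sigma$, so $\tau(u)=\sigma$. It follows that $Mu+\tau(u)q=\sigma y$. Hence $u\in Z$ and $\Phi(u)=(x,y)$.

The solution set of (1) is therefore $\Phi(Z)$, which is nonempty and compact. When $w>0$, Proposition 1 shows that (1) and (2) have the same solutions. □

**Remarks.** (1) The proof also gives the uniform bound noted in [6], Remark 2. Under the hypotheses of Theorem 1, let $w$ range over a nonempty compact set $W\subset V_+$, and use one $\gamma$ for all $w\in W$. The pairs $(u,w)\in B\times W$ that satisfy (5) form a nonempty compact set. By Step 2, $\tau$ has a positive minimum $m$ on this set. By Step 3, $1+\|x\|\le1/m$ for every solution $(x,y)$ of (1) with $w\in W$.

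(2) Linearity was used only through the continuity of $M$ and the identity $M(tx)=tMx$ for $t\ge0$ and $x\ge0$. Theorem 1 therefore holds for every continuous copositive map $M:V_+\to V$ that satisfies this identity.

The principal application in [6] concerns *copositive star* transformations, that is, copositive $M$ with $-M^Tx\ge0$ for all $x\in S$. We recall it together with its short deduction from that paper.

**Corollary 1** ([6], Corollary 1) *If $M$ is copositive star on $V_+$ and $M\overline x+q>0$ for some $\overline x>0$, then the conclusions of Theorem 1 hold.*

*Proof* For nonzero $x\in S$, we have $\langle q,x\rangle=\langle M\overline x+q,x\rangle+\langle\overline x,-M^Tx\rangle>0$. So (4) holds. □

We end with an example showing the role of the second term in the definition of $\tau$.

**Example 1** Take $V=\mathbb{R}$, $M=0$, $q=1$, $w\ge0$, and $\gamma=1+w$. Here $S=[0,\infty)$, condition (4) holds, and the only solution of (1) is $(w,1)$.

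With the simpler choice $\tau(u)=1-u$, system (5) would have two solutions in $B=[0,1]$, namely $u=w/(1+w)$ and $u=1$. The second has $\tau=0$ and gives no solution of (1). Our choice $\tau(u)=\max\{1-u,\ u/(1+w)\}$ removes this spurious point and leaves $Z=\{w/(1+w)\}$.
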